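\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\law}{\mathcal L}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}

\begin{document}

\title{Asymmetric COGARCH processes on a bounded time interval: optimal rates and limit experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The COGARCH was designed for high-frequency data, yet its estimation theory relies on long observation periods. We observe the GJR-COGARCH $n$ times in a fixed interval, with an arbitrary subordinated Brownian motion as noise. For every such noise we determine the optimal rate of estimation up to a factor $n^{o(1)}$, and in the standard models exactly. Every rate $n^\alpha$, $0<\alpha\le1/2$, occurs, while variance gamma noise admits no consistent estimator. The returns approach a discrete-time GJR-GARCH in total variation if and only if the noise has no Brownian part. Then, at polynomial rates, the model is locally asymptotically mixed normal. With a Brownian part it is not, and we identify the limit experiment. We also construct rate-optimal and efficient estimators which do not use the law of the noise.
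\end{abstract}

\section{Introduction}\label{s1}

In 1990 Nelson \cite{nelson} obtained a diffusion as the limit of GARCH models on ever finer grids. Wang \cite{wang} later proved that the two models are nevertheless not statistically equivalent. In 2004 Kl\"uppelberg, Lindner and Maller \cite{KLM} proposed the COGARCH, in which one L\'evy process $L$ drives both price and volatility. To include the leverage effect, Behme, Kl\"uppelberg and Mayr \cite{BKM} studied the GJR-COGARCH
\begin{equation}\label{model}
dG_t=\sigma_{t-}dL_t,\qquad
\sigma_t^2=\sigma_0^2+\int_0^t(\theta-\eta\sigma_s^2)ds+\vp\sum_{s\le t}h_\gamma(\Delta G_s),
\end{equation}
where $G_0=0$, $h_\gamma(x)=(|x|-\gamma x)^2$, $|\gamma|<1$ and $\sigma_0,\theta,\eta,\vp>0$. They derived moment estimators. Extending \cite{MMS}, they also approximated \eqref{model} by GJR-GARCH processes in the Skorokhod topology and based a pseudo maximum likelihood estimator (PMLE) on this approximation.

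Two questions lie behind this programme. The first is whether a GARCH likelihood may be used for COGARCH data. Convergence of paths does not decide this. Indeed, Buchmann and M\"uller \cite{BM} found that thinned GARCH models are in general not equivalent to a continuously observed compound Poisson COGARCH. The second question is how much can be learned by sampling faster. The limit theorems for moment estimators \cite{HKLZ}, the PMLE \cite{KL}, prediction based estimators \cite{BN} and indirect inference \cite{SHK} concern stationary processes under moment conditions, and all of them let the observation period tend to infinity.

More is known when no volatility is hidden. The Fisher information of sampled L\'evy processes is studied in \cite{AJ}. For Markovian equations with locally stable noise and observed state, estimators are given in \cite{masuda}, and Cl\'ement \cite{clement} proves that Euler-type schemes converge in total variation. We follow her plan of summing one-step Hellinger distances.

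In this paper we answer both questions for the returns $Y_i=G_{i/n}-G_{(i-1)/n}$, $i=1,\dots,n$, when $L$ is any subordinated Brownian motion with jumps. We assume no stationarity, no moments and no regularity of the L\'evy measure. Let $I_n$ be the Fisher information for the logarithmic scale of $L_{1/n}$, and let $r_n=\max\{1,(nI_n)^{1/2}\}$. The results are as follows.
\begin{itemize}
\item No parameter can be estimated faster than at rate $r_n$. The leverage $\gamma$, the mean reversion $\eta$ and the ratios $\theta/\vp$ and $\sigma_0^2/\vp$ can be estimated at this rate up to a factor $n^{o(1)}$, as soon as jumps of both signs occur (Theorem~\ref{thm:rate}). In Nelson's diffusion, by Girsanov's theorem, the mean reversion cannot be estimated consistently on a bounded interval at all.
\item Without a Brownian part, the returns and a GJR-GARCH merge in total variation (Theorem~\ref{thm:tv}). If $r_n$ grows polynomially, the model is locally asymptotically mixed normal (LAMN).
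\item With a Brownian part both statements are false. Each jump is then measured with an error of order $n^{-1/2}$, and this error enters all later volatilities. The limit is a shift experiment with non-Gaussian noise (Theorem~\ref{thm:limit}).
\item A pairwise version of the PMLE, which does not use $L$, attains the rate $\sqrt n$ for stable-like noise and for jump diffusions, and adapts to a whole range of slower rates (Theorem~\ref{thm:pair}, Example~\ref{ex}). For stable-like noise one further step makes it efficient (Theorem~\ref{thm:eff}).
\end{itemize}

We fix the setting and collect first properties in Section~\ref{s2}. Section~\ref{s3} contains the GARCH approximation and Section~\ref{s4} the limit experiments, each preceded by its prerequisites. Estimation is the subject of Section~\ref{s5}.

\section{The GJR-COGARCH at high frequency}\label{s2}

Let $S_t=bt+\sum_{\tau_j\le t}a_j$ be a subordinator with drift $b\ge0$ and L\'evy measure $\Pi\ne0$. Throughout,
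\[
L_t=\sqrt b\,B_t+\sum_{\tau_j\le t}\sqrt{a_j}\,N_j,\qquad 0\le t\le1,
\]
where $S$, the Brownian motion $B$ and the standard normal variables $N,N_1,N_2,\dots$ are independent. This class contains the symmetric stable, normal tempered stable, normal inverse Gaussian and variance gamma processes. It also contains the compound Poisson processes with centred normal jumps, with or without a Brownian part.

We write $t_i=i/n$, $V_t=\sigma_t^2/\vp$ and
\[
\vt=(\beta,c),\qquad \beta=(v,\omega,\eta,\gamma)=(\sigma_0^2/\vp,\theta/\vp,\eta,\gamma),\qquad c=\tfrac12\log\vp .
\]
Changing $c$ amounts to rescaling $L$, so only $\beta$ has a meaning when $L$ is unknown. The law of $(Y_1,\dots,Y_n)$ is $P^n_\vt$. For a candidate $\beta'=(v',\omega',\eta',\gamma')$ we define, along the given path,
\begin{align}
V_t(\beta')&=v'e^{-\eta't}+\omega'\int_0^te^{-\eta's}ds+\sum_{s\le t}e^{-\eta'(t-s)}h_{\gamma'}(\Delta G_s),\label{Vbeta}\\
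\bar V_t(\beta')&=V_t(\beta')+b(1+\gamma'^2)\int_0^te^{-\eta'(t-s)}\sigma_s^2ds,\nonumber\\
\hat V_i(\beta')&=\omega'/n+e^{-\eta'/n}\big(\hat V_{i-1}(\beta')+h_{\gamma'}(Y_i)\big),\qquad \hat V_0(\beta')=v'.\label{filter}
\end{align}
The filter \eqref{filter} is the recursion of \cite{BKM}, and $\bar V$ will be its limit. Since squared returns also collect the Brownian variation, we put
\[
\beta^*=\big(v,\omega,\eta+b\vp(1+\gamma^2),\gamma\big),\qquad \hat\sigma_i(\vt)=e^c\,\hat V_i(\beta^*)^{1/2}.
\]
Then $V_t=V_t(\beta)=\bar V_t(\beta^*)$, and $\beta^*=\beta$ if $b=0$. We denote by $Q^n_\vt$ the law of the GJR-GARCH $Y_i=\hat\sigma_{i-1}(\vt)\eps_i$, where the $\eps_i$ are i.i.d.\ copies of $L_{1/n}$.

The parameter $\vt$ ranges over a compact box, and $\cK\subset(0,\infty)^3\times(-1,1)$ is a compact box with all $\beta$ and $\beta^*$ in its interior. The true parameter is an interior point. Constants $C$ may depend on these boxes and on $(b,\Pi)$. Let $\Omega_\pm$ be the event that $G$ has jumps of both signs in $(0,1)$. It has probability one if $\Pi$ is infinite.

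\begin{lemma}\label{lem:V}
(a) On $\cK$ the functions $V_t,\bar V_t,\hat V_i$ exceed a constant $v_*>0$, and the first and second derivatives of their logarithms are bounded by a constant. The total variations of $i\mapsto\log\hat V_i$ and $i\mapsto\nabla\log\hat V_i$ are at most $C(1+\sum_iY_i^2)$.\\[1mm]
(b) On $\Omega_\pm$ the following holds. If $\log\bar V_t(\beta')-\log\bar V_t(\beta^*)$ is a.e.\ constant in $t$, then $\beta'=\beta^*$. If $u\cdot\nabla\log\bar V_t(\beta^*)$ is a.e.\ constant, then $u=0$.\\[1mm]
(c) Let $b=0$, let $\Pi$ be infinite and put $D_t(\beta')=\omega'/V_t(\beta')-\eta'$. Almost surely, $D_t(\beta')=D_t(\beta)$ a.e.\ implies $\beta'=\beta$, and $u\cdot\nabla D_t(\beta)=0$ a.e.\ implies $u=0$.
\end{lemma}

\begin{proof}
(a) Each function is at least $v'e^{-\eta'}$ and is a sum or integral of positive terms with bounded logarithmic derivatives. The increments of $\hat V_i$ and $\nabla\hat V_i$ are bounded by $C(Y_i^2+(1+\sum_lY_l^2)/n)$.

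(b) By right-continuity the identities hold for all $t<1$. If $\bar V(\beta')=kV$, the jumps give $1\mp\gamma'=\sqrt k(1\mp\gamma)$, so $k=1$ and $\gamma'=\gamma$. The initial values give $v'=v$. The drifts give $\omega'-\omega=(\eta'-\eta^*)V_t$, and $V$ is not constant. If $u\cdot\nabla\bar V=kV$, the jumps give $\mp2u_\gamma=k(1\mp\gamma)$, so $k=u_\gamma=0$. Then $u_v=0$ and $u_\omega=u_\eta V_t$, whence $u=0$.

(c) At a jump time, $\log|\Delta D_t(\beta')|=\log(\omega'h_{\gamma'}(\Delta G_t))-\log V_{t-}(\beta')-\log V_t(\beta')$. Positive jumps accumulate from the right at every $t<1$. Hence the two hypotheses imply the corresponding hypotheses in (b).
\end{proof}

Let $f=f_n$ be the density of $X=\log|L_{1/n}|\overset d=\frac12\log S_{1/n}+\log|N|$, and set
\[
\psi_n=-f'/f,\qquad I_n=\int\psi_n^2f,\qquad r_n=\max\{1,(nI_n)^{1/2}\}.
\]
If $b=0$ and $\Pi$ is finite, then $L_{1/n}$ has an atom at $0$, which scaling does not affect, and $f$ is a subdensity. We use the Hellinger distance $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le2\tv(p,q)$, and write $H_n(x)$ for the distance between the laws of $L_{1/n}$ and $e^xL_{1/n}$. Some results need the condition
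\begin{equation}\label{poly}
r_n\ge n^\alpha\quad\text{for some $\alpha>0$ and all large $n$}.
\end{equation}
They also hold along any subsequence on which it is satisfied.

\begin{lemma}\label{lem:I}
(a) $I_n\le2P(S_{1/n}>0)$ and $H_n(x)\le|x|\sqrt{I_n}/2$. If $b>0$, then $I_n\to2$.\\[1mm]
(b) Assume \eqref{poly} and let $\delta>0$. For large $n$,
\[
E[\psi_n(X)^4]+\|(\sqrt f)''\|_2^2\le n^\delta I_n,\qquad H_n(x)\ge|x|\sqrt{I_n}/4\quad\text{for }|x|\le n^{-\delta}.
\]
\end{lemma}

\begin{proof}
Differentiating the density of $\log|N|$ gives $(f^{(k)}/f)(X)=E[p_k(N)|X]$ for fixed polynomials $p_k$, with $p_1(x)=1-x^2$. This and $\|(\sqrt f)'\|_2^2=I_n/4$ give the inequalities in (a). If $b>0$, then $nS_{1/n}\to b$ in probability, and Fisher information is weakly lower semicontinuous.

For (b) put $i_k=\int(f^{(k)})^2/f$, so that $i_1=I_n\ge1/n$. All moments of $(f^{(k)}/f)(X)$ are bounded in $n$. Cutting at $|\psi_n|=n^\delta$ gives $E[\psi_n^4]\le n^{2\delta}I_n+O(n^{-2})$ and, after an integration by parts,
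\[
i_k\le\sqrt{i_{k-1}i_{k+1}}+n^\delta\sqrt{i_{k-1}i_k}+O(n^{-2}),\qquad k\ge2 .
\]
Suppose that $i_2\ge n^{3\delta}i_1$ along a subsequence. By induction the last two terms are $o(i_k)$ and $i_{k+1}/i_k\ge(1-o(1))n^{3\delta}$ for every fixed $k$. Then some $i_k$ is unbounded, a contradiction. Since $(\sqrt f)''=(f''/(2f)-\psi_n^2/4)\sqrt f$ and $\delta$ is arbitrary, the first bound follows. The second is Taylor's formula in $L^2$.
\end{proof}

\section{GARCH Approximation of the GJR-COGARCH}\label{s3}

All estimates in this section are uniform in $\vt$. We write $E_i$ for the conditional expectation given the whole past at time $t_i$, including the volatility.

\subsection{Single returns and the volatility filter}

Let $\tau$ be the time of the largest jump of $S$ in $(t_{i-1},t_i]$. Ties are broken at random, and $\tau$ is drawn uniformly if there is no jump. The \emph{mark} of the interval is
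\[
z_i=\Big(n(\tau-t_{i-1}),\ \frac{B_\tau-B_{t_{i-1}}}{\sqrt{\tau-t_{i-1}}},\ \frac{B_{t_i}-B_\tau}{\sqrt{t_i-\tau}}\Big).
\]
Its law $\mu$ is that of independent variables $(U,N',N'')$, with $U$ uniform on $[0,1]$ and $N',N''$ standard normal. Given a threshold $\rho>0$, let $\tilde z_i=z_i$ if $|Y_i|>\rho$, and otherwise let $\tilde z_i$ be a fresh draw from $\mu$.

\begin{lemma}\label{lem:step}
(a) As $t\to0$, uniformly in $V_0\ge v_*$,
\[
H^2\big(\law(G_t/\sigma_0),\law(L_t)\big)=o(t),\qquad \tv\big(\law(G_t/\sigma_0),\law(L_t)\big)=O(t).
\]
(b) For fixed $\rho$, and uniformly for bounded $V_0\ge v_*$,
\[
H^2\big(\law(Y_1,\tilde z_1),\law(\sigma_0L_{1/n})\otimes\mu\big)=o(1/n).
\]
\end{lemma}

\begin{proof}
A jump of $S$ above a level $K$ occurs before $t$ with probability at most $t\Pi(K,\infty)$, and $K$ is arbitrary. So we may assume that the $a_j$ are bounded.

(a) Put $R_s=\sigma_s/\sigma_0$ and $F=\int_0^tR_{s-}dL_s$. Let $R^0_s=1+O(s)$ be the value of $R_s$ in the absence of jumps, and $\bar S=\int_0^t(R_s^0)^2dS_s$. The equation for $V$ is linear, and a jump multiplies $V$ by $1+\vp a_jh_\gamma(N_j)$. With $\Gamma_s=\prod_{\tau_j\le s}(1+4\vp a_jN_j^2)$ and $\partial_j=\partial/\partial N_j$ we get
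\begin{equation}\label{Rbounds}
1\le(R_s/R^0_s)^2\le\Gamma_s,\quad |\partial_jR_s|\le Ca_j|N_j|R_s,\quad E[\Gamma_s^p|S]\le\exp\Big(C_p\sum_{\tau_j\le s}a_j\Big).
\end{equation}
Condition on $S$. The process $R$ does not depend on $B$, and $R_{\tau_j-}$ does not depend on $N_j$. Gaussian integration by parts therefore gives $E[Fk(F)|S]=E[k'(F)T|S]$ for bounded $k\in C^1$ with bounded derivative, where
\[
T=\int_0^tR_{s-}^2dS_s+\sum_{\tau_j\le t}\sqrt{a_j}\,R_{\tau_j-}\int_{(\tau_j,t]}\partial_jR_{s-}\,dL_s .
\]
For infinitely many jumps this follows by deleting the small ones and passing to the limit, using \eqref{Rbounds}. By Stein's lemma \cite[Thm.~3.3.1]{NP}, the total variation distance of a variable $Z$ from $N$ is at most $\sup|E[k'(Z)-Zk(Z)]|$ over $|k|\le\sqrt{\pi/2}$, $|k'|\le2$. Hence
\[
\tv\big(\law(F|S),N(0,\bar S)\big)\le 2E[|T-\bar S|\,|S]/\bar S .
\]
By \eqref{Rbounds} and the It\^o isometry,
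\[
E[|T-\bar S|\,|S]\le Ce^{CS_t}\sum_{\tau_j\le t}\big(a_j(S_t-a_j)+a_j^{3/2}(S_t-a_j)^{1/2}\big).
\]
As $\bar S=(1+O(t))S_t$, the conditional distance is at most $Ce^{CS_t}\sum_ja_j(1-a_j/S_t)^{1/2}$. By the Mecke formula \cite[Thm.~4.1]{LP} and dominated convergence its mean is at most
\[
Ct\int a\,E\Big[e^{C(S_t+a)}\Big(\frac{S_t}{S_t+a}\Big)^{1/2}\Big]\Pi(da)=o(t).
\]
Both distances between $N(0,\bar S)$ and $N(0,S_t)$ are $O(t)$. This proves (a).

(b) Let $t=1/n$, let $a_*$ be the largest jump of $S$ in $(0,t]$ and $N_*$ its normal variable. Fix $\delta>0$. Chebyshev's inequality for the jump part of $Y_1$ and a fourth moment bound for its Brownian part give
\[
P(|Y_1|>\rho,\ a_*\le\delta)\le C\rho^{-2}t\int_{(0,\delta]}a\,\Pi(da)+o(t).
\]
On $\{a_*>\delta\}$ write $F=\sqrt{a_*}(N_*+F_*)$. By \eqref{Rbounds},
\[
E\big[|F_*|+|\partial F_*/\partial N_*|\,\big|S\big]\le C\delta^{-1/2}e^{CS_t}(t+S_t-a_*)^{1/2},
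\]
and the integral of this bound over $\{a_*>\delta\}$ is $o(t)$. Now integrate by parts in $N_*$ alone, given $S$ and $B$, and use Stein's lemma. It follows that on $\{a_*>\delta\}$ the law of $(F,z_1)$ is within $o(t)$ of that of $(\sqrt{a_*}N_*,z_1)$. The latter is a product measure. Letting $\delta\to0$ we find $\tv(\law(Y_1,\tilde z_1),\law(Y_1)\otimes\mu)=o(t)$, and (a) completes the proof.
\end{proof}

Write $Y_i=Y_i^c+Y_i^d$ with $Y_i^c=\sqrt b\int_{t_{i-1}}^{t_i}\sigma_sdB_s$. Given the jumps, the $Y_i^c$ are independent and centred normal. For $h(x)=x^2$ the next result is classical, see \cite{JP}. For asymmetric $h$ there is also a bias to control.

\begin{proposition}\label{prop:filter}
(a) Let $h$ be a linear combination of $(x^+)^2$ and $(x^-)^2$. Uniformly in $k\le n$,
\[
\sum_{i\le k}h(Y_i)=\sum_{t\le t_k}h(\Delta G_t)+\sum_{i\le k}\big(h(Y_i^c)+h'(Y_i^d)Y_i^c\big)+o_P(n^{-1/2}).
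\]
(b) $\max_i\|\hat V_i-\bar V_{t_i}\|_{C^2(\cK)}$ is $O_P(n^{-1/2})$, and it is $o_P(n^{-1/2})$ if $b=0$.
\end{proposition}

\begin{proof}
We may again assume that the $a_j$ are bounded. Then $\sup_t\sigma_t$ has all moments, and $E_{i-1}|\sigma_t^2-\sigma_{t_{i-1}}^2|\le C\sigma_{t_{i-1}}^2/n$ on $[t_{i-1},t_i]$. By Doob's inequality, adapted variables $A_i$ have partial sums uniformly $o_P(n^{-1/2})$ if, uniformly in $i$,
\begin{equation}\label{negl}
E|E_{i-1}A_i|=o(n^{-3/2})\quad\text{and}\quad E[A_i^2]=o(n^{-2}).
\end{equation}
Put $k(x,y)=h(x+y)-h(x)-h(y)$ and $q(x,y)=k(x,y)-h'(x)y$. As $h$ is a combination of $x^2$ and $x|x|$,
\[
|k|\le C|xy|,\quad |q|\le C\min\{y^2,|xy|\},\quad|\partial_yq|\le C|y|,\quad q(-x,-y)=-q(x,y).
\]
Let $\nu$ be the symmetric L\'evy measure of $L$ and $\tilde{\mathcal N}$ its compensated jump measure. For $t\in(t_{i-1},t_i]$ let $Z_t$ be the increment of the jump part of $G$ since $t_{i-1}$. Splitting the jumps of $L$ at a small level shows that $E|Z_t|=o(n^{-1/2})$. It\^o's formula, which extends to $h$ by smoothing, gives
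\[
h(Y_i^d)-\sum_{t_{i-1}<t\le t_i}h(\Delta G_t)=\int_{t_{i-1}}^{t_i}\!\int k(Z_{t-},\sigma_{t-}y)\,\tilde{\mathcal N}(dt,dy)+\int_{t_{i-1}}^{t_i}\bar q(Z_t,\sigma_t)dt,
\]
where $\bar q(x,\sigma)=\int q(x,\sigma y)\nu(dy)$. In the martingale term, summed over $i$, stop when $\sigma$ exceeds a large level. The part with $|y|\le\delta$ then has variance at most $Cn^{-1}\int_{|y|\le\delta}y^2\nu(dy)$. The rest has expected total variation at most $C_\delta\int_0^1E|Z_t|dt$. So this term is $o_P(n^{-1/2})$.

The function $\bar q$ is odd in $x$, bounded by $C\sigma^2$, Lipschitz in $\sigma^2$, and tends to $0$ as $x\to0$. By Lemma~\ref{lem:step}(a), applied with $b=0$, the conditional law of $Z_t$ is within $O(1/n)$ of a symmetric law. Hence $|E_{i-1}\bar q(Z_t,\sigma_t)|\le C\sigma^2_{t_{i-1}}/n$, and the last integral satisfies \eqref{negl}.

It remains to treat $q(Y_i^d,Y_i^c)$. Its second moment is $o(n^{-2})$, since $\sqrt nY_i^d\to0$ in probability. Its mean given the jumps is $n^{-1}\bar q(Y_i^d,\bar\sigma)$, where $\bar\sigma^2$ is the average of $\sigma^2$ over the interval and $\nu$ is replaced by $n$ times the law $N(0,b/n)$. The same symmetry argument gives \eqref{negl}, and (a) follows.

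Given the jumps, $h_{\gamma'}(Y_i^c)+h_{\gamma'}'(Y_i^d)Y_i^c-b(1+\gamma'^2)\int_{t_{i-1}}^{t_i}\sigma_s^2ds$ are independent and centred, with total variance $O_P(1/n)$. They vanish if $b=0$. Solving \eqref{filter} and summing by parts gives (b).
\end{proof}

\subsection{Approximation in total variation}

The next lemma is a variant of the bounds by Hellinger processes in \cite[Section~V.4]{JS}. It allows the filtration to contain unobserved variables.

\begin{lemma}\label{lem:chain}
Let $(Z_i)_{i\le n}$ be adapted, and let $p_i$ be the conditional law of $Z_i$ given the whole past. Let $Q$ be a law with transition kernels $q_i=q_i(\cdot|Z_1,\dots,Z_{i-1})$. For $0<\delta<1$,
\[
\tv(\law(Z),Q)\le P\Big(\sum_iH^2(p_i,q_i)>\delta\Big)+2\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Let $M=\prod_i(dq_i/dp_i)(Z_i)$, using absolutely continuous parts. Backward induction gives $E[M\one_A(Z)]\le Q(A)$, so the distance is at most $E(1-M)^+$. Let $M'$ retain the factors as long as the predictable sum of the $H^2(p_i,q_i)$ is at most $\delta$. Dividing $\sqrt{M'}$ by the corresponding product of the $1-H^2(p_i,q_i)/2$ gives a variable of mean one. Thus $E\sqrt{M'}\ge1-\delta/2$, $E(1-\sqrt{M'})^2\le\delta$ and $E(1-M')^+\le2\sqrt\delta$.
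\end{proof}

Now we can state the main result of this section.

\begin{theorem}\label{thm:tv}
(a) For every $b\ge0$, the law of $(Y_i/\sigma_{t_{i-1}})_{i\le n}$ is within $o(1)$ in total variation of that of $n$ independent copies of $L_{1/n}$.\\[1mm]
(b) If $b=0$, then $\sup_\vt\tv(P^n_\vt,Q^n_\vt)\to0$.
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:step}(a) and \ref{lem:chain}. In (b), by Lemma~\ref{lem:I}(a), the sum of squared Hellinger distances is at most $o(1)+n\max_i\log^2(\sigma_{t_i}/\hat\sigma_i(\vt))$. This is $o_P(1)$ by Proposition~\ref{prop:filter}(b).
\end{proof}

\begin{remark}
(1) For pure-jump noise, every test or estimator has the same limit behaviour in the two models, also under local alternatives. The converse is part of Theorem~\ref{thm:limit}.\\
(2) There is no conflict with \cite{BM}, where the COGARCH is observed continuously.
\end{remark}

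\section{Limit Experiments of the GJR-COGARCH}\label{s4}

\subsection{Expansion of GARCH likelihoods}

\begin{lemma}\label{lem:exp}
Assume \eqref{poly}. Let each $X_i$ have density $f_n$ and be independent of the past, and let $d_i$ be predictable with $\max_i|d_i|=O_P(1)$. Then
\[
\sum_{i=1}^n\log\frac{f_n(X_i-d_i/r_n)}{f_n(X_i)}=\frac1{r_n}\sum_{i=1}^nd_i\psi_n(X_i)-\frac1{2n}\sum_{i=1}^nd_i^2+o_P(1).
\]
\end{lemma}

\begin{proof}
This is Le Cam's argument. By stopping we may take the $d_i$ bounded. Let $1+R_i$ be the square root of the $i$th ratio. By Lemma~\ref{lem:I}(b), both $\sum_iE_{i-1}(R_i-d_i\psi_n(X_i)/(2r_n))^2$ and $nE[\psi_n^4]/r_n^4$ are $O(n^\delta/r_n^2)=o(1)$. Hence $\max_i|R_i|\to0$, and $\sum R_i^2$ and $\sum E_{i-1}R_i^2$ both equal $(4n)^{-1}\sum d_i^2+o_P(1)$. Now expand $2\log(1+R_i)$ and use $2E_{i-1}R_i=-E_{i-1}R_i^2$.
\end{proof}

Put $\hat w_i(\vt)=\nabla_\vt\log\hat\sigma_i(\vt)$ and
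\[
Z_n(\vt)=\frac1{r_n}\sum_{i=1}^n\hat w_{i-1}(\vt)\,\psi_n\Big(\log\frac{|Y_i|}{\hat\sigma_{i-1}(\vt)}\Big),\qquad J_n(\vt)=\frac1n\sum_{i<n}\hat w_i(\vt)\hat w_i(\vt)^\top .
\]
Let $\vt_n\to\vt$ and let $u_n$ be bounded. Lemmas~\ref{lem:V}(a) and \ref{lem:exp} give, under $Q^n_{\vt_n}$,
\begin{equation}\label{Qexp}
\log\frac{dQ^n_{\vt_n+u_n/r_n}}{dQ^n_{\vt_n}}=u_n\cdot Z_n(\vt_n)-\tfrac12u_n^\top J_n(\vt)u_n+o_P(1).
\end{equation}

\subsection{The limit experiment}

Let $W$ be a Brownian motion and let $(U_j,N_j',N_j'')$ be i.i.d.\ with law $\mu$, independent of each other and of $L$. With $V_t(\cdot)$ from \eqref{Vbeta}, define
\begin{align*}
w_t&=\big(\tfrac12\nabla\log V_t(\beta),\,1\big),&
g_j(t)&=-\sqrt{\frac{b\vp}2}\;\frac{h_\gamma'(\Delta G_{\tau_j})\,e^{-\eta(t-\tau_j)}}{V_t}\,\one_{\{t\ge\tau_j\}},\\
\xi_t&=\sum_j\zeta_jg_j(t),&
\zeta_j&=\sqrt{U_jV_{\tau_j-}}\,N_j'+\sqrt{(1-U_j)V_{\tau_j}}\,N_j''.
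\end{align*}
Norms and inner products refer to $L^2[0,1]$. The series converges because $\sum_j\|g_j\|^2<\infty$. Variables of the form $\zeta_j$ are known to describe the error in measuring a jump, see \cite{JP,CDG}. Here these errors feed back into the likelihood of all later returns.

Let $\tilde W_t=W_t+\int_0^t\xi_sds$. Let $\xi'$ be built like $\xi$ from independent marks, and let $E'$ integrate over these marks only. For $u\in\RR^5$ put
\[
M(u)=E'\exp\Big(\int_0^1(u\cdot w_t+\xi_t')\,d\tilde W_t-\tfrac12\|u\cdot w+\xi'\|^2\Big),\qquad\Lambda(u)=\frac{M(u)}{M(0)}.
\]
Thus $\Lambda$ is the likelihood ratio process of the experiment in which one observes $L$ and
\begin{equation}\label{limexp}
\int_0^t(u\cdot w_s+\xi_s)\,ds+W_t,\qquad0\le t\le1,
\end{equation}
but not $\xi$. Stable convergence means convergence in law jointly with $L$.

\begin{theorem}\label{thm:limit}
Assume \eqref{poly}, which is automatic if $b>0$. If $u_n\to u$, then under $\vt$
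\[
dP^n_{\vt+u_n/r_n}\big/dP^n_\vt\longrightarrow\Lambda(u)
\]
stably in law, jointly for finitely many such sequences.\\[1mm]
(a) If $b=0$, then $\xi=0$ and the model is LAMN. More precisely, \eqref{Qexp} holds with $P$ in place of $Q$, and $(Z_n(\vt),J_n(\vt))$ converges stably to $(\int_0^1w_t\,dW_t,J)$, where $J=\int_0^1w_tw_t^\top dt$ is a.s.\ positive definite.\\[1mm]
(b) If $b>0$, then with positive probability $\log\Lambda$ is not quadratic. So the LAMN property fails, and $\tv(P^n_{\vt'},Q^n_{\vt'})$ does not tend to $0$ uniformly on any neighbourhood of $\vt$.
\end{theorem}

\begin{proof}
We approximate the model by a mixture, over the marks, of models with explicit likelihood. In Steps 1 and 2 the true parameter is $\vt+u_n/r_n$, while all filters are computed at $\vt$.

\emph{Step 1: a sharper filter.} If $b=0$, put $\check\sigma_i=\hat\sigma_i(\vt)$ and $\check w_i=\hat w_i(\vt)$. If $b>0$, we remove the term $h(Y_i^c)$ in Proposition~\ref{prop:filter}(a). Let $h(x)=(x^\pm)^2$, and let $\chi$ be smooth, even, compactly supported and equal to $1$ on $[-1,1]$. Put
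\[
h^K(y)=h(y)\chi(\sqrt n\,y/K),\qquad m_n(\sigma)=nE[h^K(\sigma L_{1/n})]-b\sigma^2/2 .
\]
Localize to bounded $a_j$ as before. We have $\sqrt nY_i^d\to0$ in probability and $\sqrt nL_{1/n}\to N(0,b)$ in law. So, as $n\to\infty$ and then $K\to\infty$, the quantity $\max_in^2E(h^K(Y_i)-h(Y_i^c))^2$ tends to $0$, and $m_n,m_n'$ tend to $0$ locally uniformly. The same holds if $K=K_n\le\log n$ tends to infinity slowly enough. By Lemma~\ref{lem:step}(a),
\[
E_{i-1}[h^K(Y_i)-h(Y_i^c)]=m_n(\sigma_{t_{i-1}})/n+O\big((K^2+\sigma_{t_{i-1}}^2)/n^2\big).
\]
Moreover $\max_i|\hat\sigma_i(\vt)-\sigma_{t_i}|=O_P(n^{-1/2})$ and $m_n'\to0$. By \eqref{negl} and Proposition~\ref{prop:filter}(a), the observable variables $A_i^\pm=h(Y_i)-h^K(Y_i)+m_n(\hat\sigma_{i-1}(\vt))/n$ therefore satisfy, uniformly in $k$,
\[
\sum_{i\le k}A_i^\pm=\sum_{t\le t_k}h(\Delta G_t)+\sum_{i\le k}h'(Y_i^d)Y_i^c+o_P(n^{-1/2}).
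\]
Define $\check V_i(\beta')$ by \eqref{Vbeta} at $t=t_i$, with the sum over jumps replaced by
\[
\sum_{l\le i}e^{-\eta'(t_i-t_l)}\big((1-\gamma')^2A_l^++(1+\gamma')^2A_l^-\big).
\]
Abbreviate $\hat V_i=\hat V_i(\beta^*)$, and put $\check\sigma_i=e^c\max\{\check V_i(\beta),v_*/2\}^{1/2}$ and $\check w_i=(\nabla\check V_i(\beta)/(2\hat V_i),1)$. Then $\max_i|\check w_i-w_{t_i}|\to0$ in probability, and $\check w$ has total variation $O_P(1)$. Summation by parts and Taylor's formula give, uniformly in $i$,
\begin{equation}\label{err}
r_n\log\frac{\sigma_{t_i}}{\check\sigma_i}=u\cdot\check w_i-\frac{r_n}{2\hat V_i}\sum_{l\le i}e^{-\eta(t_i-t_l)}h_\gamma'(Y_l^d)Y_l^c+o_P(1).
\end{equation}
For $b=0$ the same statements follow from Proposition~\ref{prop:filter}(b).

\emph{Step 2: the mixture.} For marks $z=(U_l,N_l',N_l'')_{l\le n}$ put
\[
\hat\xi_i(z)=-\frac{\sqrt{b\vp/2}}{\hat V_i}\sum_{l\le i,\,|Y_l|>\rho}e^{-\eta(t_i-t_l)}h_\gamma'(Y_l)\Big(\sqrt{U_l\hat V_{l-1}}\,N_l'+\sqrt{(1-U_l)\hat V_l}\,N_l''\Big).
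\]
Let $b>0$, so that $r_n\sim\sqrt{2n}$. For fixed $\rho$, with probability tending to one, $|Y_l|>\rho$ and $|Y_l^d|>\rho$ hold exactly in the intervals containing one of the finitely many jumps of $G$ of modulus above $\rho$. By the definition of the marks, these terms of \eqref{err} add up to $\hat\xi_i(\tilde z)+o_P(1)$. Given the jumps, the other variables $\sqrt nh_\gamma'(Y_l^d)Y_l^c$ are independent and centred, with total variance at most
\[
C\sup_tV_t\sum_l(Y_l^d)^2\one_{\{|Y_l^d|\le\rho\}} .
\]
This tends to $0$ in probability as $n\to\infty$ and then $\rho\to0$. So we can choose $\rho=\rho_n\to0$, $\rho_n\ge n^{-1/4}$, so slowly that Lemma~\ref{lem:step}(b) remains valid and
\[
r_n\max_i\big|\log(\sigma_{t_i}/\sigma_i^{u,\tilde z})\big|=o_P(1),\qquad\text{where}\quad\sigma_i^{u,z}=\check\sigma_i\exp\big((u\cdot\check w_i+\hat\xi_i(z))/r_n\big).
\]
For $b=0$ this is \eqref{err}. For fixed $z$ let $q_{u,z}$ be the density of the recursion $Y_i=\sigma_{i-1}^{u,z}\eps_i$ with i.i.d.\ $\eps_i\sim L_{1/n}$. By Lemmas~\ref{lem:I}(a), \ref{lem:step}(b) and \ref{lem:chain}, the law of $(Y,\tilde z)$ is within $o(1)$ in total variation of
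\[
\tilde P_u(dy,dz)=q_{u,z}(y)\,dy\,\mu^{\otimes n}(dz).
\]
Hence, under $\vt$ and up to $o_P(1)$, the likelihood ratio equals $E'\lambda_n(u)/E'\lambda_n(0)$. Here $\lambda_n(u)=q_{u,z'}(Y)/q_{0,\tilde z}(Y)$, and $z'\sim\mu^{\otimes n}$ is independent of everything else.

\emph{Step 3: convergence.} Under $\tilde P_0$ the variables $\eps_i=Y_i/\sigma_{i-1}^{0,\tilde z}$ are i.i.d.\ and independent of $\tilde z$. Put
\[
L^n_t=\sum_{i\le nt}\eps_i,\qquad W^n_t=\frac1{r_n}\sum_{i\le nt}\psi_n(\log|\eps_i|).
\]
By Lemma~\ref{lem:I}(b), $W^n$ converges in law to a Brownian motion. Any limit of $(L^n,W^n)$ is a L\'evy process with marginal laws those of $L$ and $W$, and is invariant under a sign change of its first coordinate. So its coordinates are independent.

Fix $\rho_0>0$ and list the marks $\tilde z_l$ with $|Y_l|>\rho_0$ in order, continuing with fresh draws. As $Y_l$ depends only on the $\eps_i$ and on earlier marks, this list is i.i.d.\ and independent of the $\eps_i$. In the original model $L^n_t\to L_t$ in probability, by dominated convergence for stochastic integrals. Thus $W^n$ and the list converge stably to $W$ and an i.i.d.\ list, independent of each other and of $L$.

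Lemma~\ref{lem:exp} applies to $\log\lambda_n(u)$ with $d_{i+1}=u\cdot\check w_i+\hat\xi_i(z')-\hat\xi_i(\tilde z)$. First keep only the terms with $|Y_l|>\rho_0$ in $\hat\xi$. The resulting step function converges in law in $L^2[0,1]$, jointly with $W^n$, and its supremum and total variation are $O_P(1)$. By summation by parts we may therefore replace $W^n$ by its polygonal interpolation on a fixed fine grid, at an arbitrarily small cost. So the sum $\sum d_i(W^n_{t_i}-W^n_{t_{i-1}})$ converges to the corresponding Wiener integral.

The omitted terms of $\hat\xi_i$ are, up to the bounded factor $e^{-\eta t_i}/\hat V_i$, martingales in $i$. Their conditional variances, given also the current return, add up to at most $C\max_l\hat V_l\sum_lY_l^2\one_{\{\rho_n<|Y_l|\le\rho_0\}}$. Since $\max_l|Y_l^c|=o_P(\rho_n)$, this vanishes as $n\to\infty$ and then $\rho_0\to0$. By Lenglart's inequality, so do these terms and their contribution to $\log\lambda_n(u)$. We conclude that, stably,
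\[
\lambda_n(u)\to\lambda(u)=\exp\Big(\int_0^1(u\cdot w+\xi'-\xi)\,dW-\tfrac12\|u\cdot w+\xi'-\xi\|^2\Big),
\]
jointly for finitely many $u$ and finitely many independent copies of $z'$.

Under $\tilde P_0$ we have $E\lambda_n(u)=1=E\lambda(u)$, so the $\lambda_n(u)$ are uniformly integrable. Hence the average over $m$ copies of $z'$ approximates $E'\lambda_n(u)$ in $L^1$ as $m\to\infty$, uniformly in $n$. It follows that $E'\lambda_n(u)\to E'\lambda(u)$, and $E'\lambda(u)/E'\lambda(0)=\Lambda(u)$.

For $b=0$ this step also gives the limit of $(Z_n,J_n)$. Theorem~\ref{thm:tv}(b) and Lemma~\ref{lem:V}(b) complete the proof of (a).

\emph{Step 4: proof of (b).} Fix a path of $L$ with a jump in $(0,1)$. Let $e=(0,0,0,0,1)$, so that $e\cdot w=1$. If $\log\Lambda$ were a.s.\ quadratic, then
\begin{equation}\label{quad}
M(2e)M(-2e)M(0)^6=M(e)^4M(-e)^4\quad\text{a.s.}
\end{equation}
Each $M(se)$ is a continuous function of $x=(\tilde W_1,(\int g_j\,d\tilde W)_j)\in\RR\times\ell^2$, because the $\zeta_j'$ are conditionally normal with bounded variances. The law of $\tilde W$ is equivalent to Wiener measure, under which $x$ is centred Gaussian. So $0$ lies in the support of $x$, and \eqref{quad} holds at $x=0$. There a Gaussian integration gives
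\[
M(se)=E'\big[\det(1+T_U)^{-1/2}e^{-s^2j(U)/2}\big],\qquad j(U)=\langle1,(1+T_U)^{-1}1\rangle,
\]
with the trace class operator $T_U=\sum_k(U_kV_{\tau_k-}+(1-U_k)V_{\tau_k})\,g_k\otimes g_k$. By the equality case of Jensen's inequality, \eqref{quad} forces $j(U)$ to be a.s.\ constant, and by continuity constant. Now
\[
\partial j/\partial U_k=\Delta V_{\tau_k}\langle g_k,(1+T_U)^{-1}1\rangle^2 .
\]
So $(1+T_U)^{-1}1$ is orthogonal to every $g_k$, and hence equals $1$. But each $g_k$ is nonzero and of constant sign, a contradiction. The last assertion follows, since the log-likelihood ratios in \eqref{Qexp} are asymptotically quadratic.
\end{proof}

\section{Estimation of the GJR-COGARCH}\label{s5}

Bounds on estimation errors in this section are understood on $\Omega_\pm$. We shall use the following consequence of Lemma~\ref{lem:V}(b) and Proposition~\ref{prop:filter}(b). If $\beta_n\to\beta^*$ and $y_i=\frac12\log(\hat V_{i-1}(\beta_n)/\hat V_{i-1}(\beta'))$, then uniformly in $\beta'\in\cK$
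\begin{equation}\label{sep}
|\beta'-\beta_n|^2\le O_P(1)\,\frac1{n^2}\sum_{i,j}(y_i-y_j)^2 .
\end{equation}
Indeed, pass to a subsequence along which the filter converges a.s. A violating sequence $\beta'_n$ would accumulate either at a point other than $\beta^*$, or at $\beta^*$ with a limiting direction $u$. Lemma~\ref{lem:V}(b) excludes both.

\subsection{Pairwise pseudo maximum likelihood estimation}

The Gaussian likelihood of the returns is dominated by a few large jumps. We apply the Gaussian assumption to ratios of returns instead. For independent standard normal variables, $\log|N/N'|$ has density $1/(\pi\cosh x)$. So we let $\tilde\beta_n$ minimize over $\cK$
\[
C_n(\beta')=\frac1{n^2}\sum_{i,j=1}^n\log\cosh\big(e_i(\beta')-e_j(\beta')\big),\qquad e_i(\beta')=\log|Y_i|-\tfrac12\log\hat V_{i-1}(\beta').
\]
This is a smooth relative of the rank dispersion of Jaeckel \cite{jaeckel}, which was applied to GARCH models in \cite{andrews}. Let $\kappa_n=E[\cosh^{-2}(X-X')]$, where $X'$ is an independent copy of $X$. Integration by parts gives $\kappa_n\le\sqrt{I_n}$. Clearly $\inf_n\kappa_n>0$ if
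\begin{equation}\label{tight}
\log S_{1/n}-c_n\ \text{ is tight for suitable constants $c_n$}.
\end{equation}
This holds if $b>0$. It also holds if $\Pi(a,\infty)$ is regularly varying at $0$ with index in $(-1,0)$, since then $S_{1/n}$ has a stable limit after scaling.

\begin{theorem}\label{thm:pair}
Let $b>0$ or let $\Pi$ be infinite. Then $\tilde\beta_n-\beta^*=O_P(1/(\sqrt n\kappa_n))$. If $b>0$ and $L$ is known, there is a $\sqrt n$-consistent estimator of the whole of $\vt$.
\end{theorem}

\begin{proof}
Put $X_i=\log|Y_i/\sigma_{t_{i-1}}|$. By Theorem~\ref{thm:tv}(a) and the inequalities of Dvoretzky--Kiefer--Wolfowitz and Doob,
\[
T_n=\max_k\sup_x\Big|\sum_{i\le k}\big(\one_{\{X_i\le x\}}-P(X\le x)\big)\Big|=O_P(\sqrt n).
\]
For arbitrary, possibly random, functions $k_i$ with integrable derivatives, summation by parts gives
\begin{equation}\label{abel}
\Big|\sum_i\Big(k_i(X_i)-\int k_if\Big)\Big|\le T_n\Big(\|k_n'\|_1+\sum_{i<n}\|k_{i+1}'-k_i'\|_1\Big).
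\end{equation}
Write $e_i(\beta')=c+X_i+x_i+y_i$, where $x_i=\frac12\log(V_{t_{i-1}}/\hat V_{i-1}(\beta^*))$ and $y_i$ is as in \eqref{sep} with $\beta_n=\beta^*$. Then $\max|x_i|=O_P(n^{-1/2})$ and $\max|y_i|\le C|\beta'-\beta^*|$. The total variations of $x$ and $y$ are $O_P(1)$ and $O_P(1)|\beta'-\beta^*|$. With $x_{ij}=x_i-x_j$ and $y_{ij}=y_i-y_j$,
\[
C_n(\beta')-C_n(\beta^*)=\int_0^1\frac1{n^2}\sum_{i,j}y_{ij}\tanh(X_i-X_j+x_{ij}+sy_{ij})\,ds .
\]
Let $k(x)=E\tanh(x-X)$ and $m(x)=Ek(X+x)$. Apply \eqref{abel} to the sum over $j$, and then to the sum over $i$. This replaces the hyperbolic tangent by $m(x_{ij}+sy_{ij})$, with error $O_P(n^{-1/2})|\beta'-\beta^*|$ uniformly in $\beta'$. By symmetry $m(0)=0$, and $e^{-2|x|}\kappa_n\le m'(x)\le e^{2|x|}\kappa_n$. So, with probability tending to one,
\[
C_n(\beta')-C_n(\beta^*)\ge\frac{\kappa_n}{Cn^2}\sum_{i,j}y_{ij}^2-O_P(n^{-1/2})|\beta'-\beta^*| .
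\]
At $\tilde\beta_n$ the left side is nonpositive, and \eqref{sep} gives the first claim.

For the second, let $\tilde c$ solve $\sum_ik(e_i(\tilde\beta_n)-\tilde c)=0$. By \eqref{abel}, $n^{-1}\sum_im(c-\tilde c+x_i+y_i)=O_P(n^{-1/2})$. As $\inf\kappa_n>0$, we get $\tilde c-c=O_P(n^{-1/2})$. Finally $\eta=\eta^*-be^{2c}(1+\gamma^2)$.
\end{proof}

\subsection{The optimal rate}

For irregular $\Pi$ the rate $\sqrt n\kappa_n$ may fall short of $r_n$. The next theorem covers every subordinator.

\begin{theorem}\label{thm:rate}
(a) If $\delta$ is small and $r_n|\vt_n-\vt|\le\delta$, then $\limsup_n\tv(P^n_{\vt_n},P^n_\vt)\le C\delta$. So even for known $L$ no coordinate of $\vt$ can be estimated with error $o_P(1/r_n)$ locally uniformly. If $r_n$ is bounded, no coordinate has a consistent estimator.\\[1mm]
(b) For known $L$ there is an estimator with $\hat\beta_n-\beta=O_P(n^\delta/r_n)$ for every $\delta>0$. Under \eqref{poly} its error is $O_P(\sqrt{\log n}/r_n)$. If $I_n=O(\kappa_n^2)$, in particular under \eqref{tight}, the error $O_P(1/r_n)$ is attained.
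\end{theorem}

\begin{proof}
(a) For $b=0$, Lemmas~\ref{lem:V}(a), \ref{lem:I}(a) and \ref{lem:chain} give $\tv(Q^n_{\vt_n},Q^n_\vt)\le C\delta$, and Theorem~\ref{thm:tv}(b) applies. For $b>0$, Theorem~\ref{thm:limit} shows that every limit point of the distances equals $E(1-\Lambda(u))^+$ for some $|u|\le\delta$. This is a total variation distance in \eqref{limexp}. It can only grow if $\xi$ is revealed, and is then at most $C\delta$, as $w$ is bounded.

(b) The last assertion and the case $b>0$ follow from Theorem~\ref{thm:pair}. Let $b=0$, and let $\hat\vt_n$ maximize the likelihood of $Q^n$ over a grid of mesh $1/n$ in the parameter box. For those $n$ with $r_n\le n^\delta$ there is nothing to prove. So assume \eqref{poly}; then $\Pi$ is infinite.

Let $\vt_n$ be a grid point nearest to $\vt$, so that $\tv(P^n_\vt,Q^n_{\vt_n})\to0$. Put $d_i(\vt')=\log(\hat\sigma_i(\vt')/\hat\sigma_i(\vt_n))$. Under $Q^n_{\vt_n}$ the variable
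\[
\big(dQ^n_{\vt'}/dQ^n_{\vt_n}\big)^{1/2}\exp\Big(\tfrac12\sum_{i<n}H_n^2(d_i(\vt'))\Big)
\]
has mean at most one. A union bound over the $O(n^5)$ grid points gives, for $d_i=d_i(\hat\vt_n)$,
\begin{equation}\label{hell}
\sum_{i<n}H_n^2(d_i)=O_P(\log n).
\end{equation}
The function $H_n$ may be almost periodic, so \eqref{hell} need not make the $d_i$ small. But $H_n(d_i-d_j)\le H_n(d_i)+H_n(d_j)$, and we first use this for nearby indices.

Fix $0<\delta<\alpha/4$, and let $m=\lceil n^{1-2\delta}\rceil$, $\ell=m/n$ and $D_i^n=(\log\hat V_{i+m}-\log\hat V_i)/\ell$. The sums of squared positive and negative jumps of $G$ have derivative zero at a.e.\ $t$, and the filter error is $o_P(\ell)$. Hence $D^n_{\lfloor nt\rfloor}\to D_t$ in $C^2(\cK)$, in probability for a.e.\ $t$, with $D_t$ from Lemma~\ref{lem:V}(c). Take a constant $K>\sup_t\|D_t\|_{C^2}+1$, and call $i<n-m$ good if $\|D_i^n\|_{C^2}\le K$. For good $i$ and large $n$,
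\[
|d_{i+m}-d_i|=\tfrac\ell2\,|D_i^n(\hat\beta_n)-D_i^n(\beta_n)|\le n^{-\delta}.
\]
So Lemma~\ref{lem:I}(b) and \eqref{hell} give
\[
\frac1n\sum_{i\text{ good}}\big(D_i^n(\hat\beta_n)-D_i^n(\beta_n)\big)^2=O_P\Big(\frac{\log n}{r_n^2\ell^2}\Big).
\]
The argument for \eqref{sep}, now with Lemma~\ref{lem:V}(c), yields $\hat\beta_n-\beta_n=o_P(n^{-\delta})$. The parameter $c$ cancels from $d_i-d_j$. Thus $|d_i-d_j|\le n^{-\delta}$ for \emph{all} $i,j$, with probability tending to one. Using Lemma~\ref{lem:I}(b) and \eqref{hell} again, we get $n^{-2}\sum_{i,j}(d_i-d_j)^2=O_P(r_n^{-2}\log n)$. Now \eqref{sep} completes the proof.
\end{proof}

\begin{example}\label{ex}
(1) Stable, normal tempered stable and normal inverse Gaussian noise satisfy \eqref{tight}, as does every noise with $b>0$. The optimal rate is $\sqrt n$.

(2) For variance gamma noise, $S_{1/n}$ is gamma distributed with shape $\lambda/n$ for some $\lambda>0$. The information for the location of $\frac12\log S_{1/n}$ is $4\lambda/n$, so $nI_n\le4\lambda$. No parameter can be estimated consistently, although $G$ has infinitely many jumps.

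(3) Let $\Pi(da)=(\log(1/a))^pa^{-1}da$ on $(0,1)$ with $p>1$. We claim that
\[
r_n\asymp\sqrt n\,\kappa_n\asymp n^{1/2-1/(p+1)} .
\]
So every exponent in $(0,1/2)$ occurs, and $\tilde\beta_n$ attains it without knowing $p$.

Put $K=n^{1/(p+1)}$ and $S=S_{1/n}=\sum_je^{-y_j}$, where $y_1<y_2<\cdots$ is a Poisson process with intensity $y^p/n$. The law of $y_1/K$ does not depend on $n$. So $X$ lies with probability at least $1/2$ in an interval of length $CK$. Cutting it into unit intervals gives $\kappa_n\ge1/(CK)$.

It remains to show $|E\chi'(X)|\le CK^{-1}\|\chi(X)\|_2$ for $\chi\in C_c^\infty$, which means $\sqrt{I_n}\le C/K$. With $\Phi(s)=E\chi(\frac12\log s+\log|N|)$, the Mecke formula and integration by parts give
\[
E\chi'(X)=2E[S\Phi'(S)]=\frac2n\,E\int_0^\infty\big(\Phi(S+e^{-y})-\Phi(S)\big)\,py^{p-1}dy .
\]
By the Mecke formula again, the range $y\le y_1+K$ contributes $2E[\Phi(S)Z]$, where $Z$ is the compensated sum of the $p/y_j$ up to the stopping time $y_1+K$. Here $E[Z^2]=n^{-1}E\int_0^{y_1+K}p^2y^{p-2}dy\le C/K^2$. In the other range $e^{-y}/S\le e^{y_1-y}\le1/2$. The $\chi^2$-distance of two normal laws then bounds the difference of the $\Phi$'s by $Ce^{y_1-y}E[\chi(X)^2|S]^{1/2}$. This range contributes at most $Ce^{-K}\|\chi(X)\|_2$.
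\end{example}

\subsection{Efficient estimation with unknown noise}

We finally improve $\tilde\beta_n$ by one scoring step with an estimated score. The construction follows Bickel \cite{bickel}; see \cite{DK} for discrete-time GARCH and \cite{cox} for the criterion used to fit the score.

Fix a sequence $(\chi_k)$ in $C_c^\infty(\RR)$ which is uniformly dense, with $\chi_1=0$, and let $m=\lceil\sqrt n\rceil$. Let $\beta'$ be $\tilde\beta_n$ rounded to the grid $n^{-1/2}\mathbb Z^4$, and $e_i=e_i(\beta')$. Choose $\hat\chi$ to minimize $\sum_{i=2}^m(\chi_k^2-2\chi_k')(e_i-e_1)$ over those $k\le\log n$ with $\|\chi_k\|_{C^1}\le\log n$. For $i>m$ put $\hat\psi_i=\hat\chi(e_i-e_1)$, and let $\bar w_i$ be $\frac12\nabla\log\hat V_{i-1}(\beta')$ minus its average over $i>m$. Set
\[
\hat J_n=\Big(\frac1{n-m}\sum_{i>m}\hat\psi_i^2\Big)\sum_{i>m}\bar w_i\bar w_i^\top,\qquad\beta_n^{\rm eff}=\beta'+\hat J_n^{-1}\sum_{i>m}\bar w_i\hat\psi_i .
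\]

\begin{theorem}\label{thm:eff}
Let $b=0$ and assume \eqref{tight}. Then $r_n(\beta_n^{\rm eff}-\beta)$ equals the first four coordinates of $J^{-1}Z_n(\vt)$ up to $o_P(1)$, and
\[
\hat J_n^{1/2}(\beta_n^{\rm eff}-\beta)\to N(0,\mathrm{Id}_4)\quad\text{stably in law}.
\]
\end{theorem}

\begin{proof}
Here $r_n\asymp\sqrt n$. By Theorem~\ref{thm:pair}, $\beta'$ lies with high probability among boundedly many grid points. So we may treat it as a deterministic sequence $\beta_n=\beta+O(n^{-1/2})$. Put $\vt_n=(\beta_n,c)$. By Theorems~\ref{thm:tv} and \ref{thm:limit}, $Q^n_{\vt_n}$ and $P^n_\vt$ are mutually contiguous. Under $Q^n_{\vt_n}$ the $X_i=e_i-c$ are i.i.d.\ with density $f_n$.

Given $X_1=x$, the mean of $(\chi_k^2-2\chi_k')(X-x)$ is $E(\chi_k(X-x)-\psi_n(X))^2-I_n$. By Chebyshev's inequality the empirical means are uniformly consistent over the admissible $k$. Let $x-c_n/2$ stay bounded, and pass to a subsequence along which $\frac12\log S_{1/n}-x$ converges in law. Then $f_n(\cdot+x)$ and its derivative converge pointwise to a positive density and its derivative. The scores have bounded fourth moments. So a fixed $\chi_k$ which is close to the limiting score in $L^2$ is eventually close to $\psi_n(\cdot+x)$. Therefore
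\[
\int\big(\hat\chi(y-X_1)-\psi_n(y)\big)^2f_n(y)dy\to0\quad\text{in probability}.
\]
It follows that $\hat J_n/r_n^2\to\Sigma$, the Schur complement of the last diagonal entry of $J$. By Kolmogorov's inequality, the conditionally centred partial sums of $\hat\psi_i-\psi_n(X_i)$ are uniformly $o_P(\sqrt n)$. The $\bar w_i$ sum to zero and have total variation $O_P(1)$. Hence
\[
\frac1{r_n}\sum_{i>m}\bar w_i\hat\psi_i=AZ_n(\vt_n)+o_P(1),\qquad A=\Big(\mathrm{Id}_4,\ -\tfrac12\int_0^1\nabla\log V_t(\beta)\,dt\Big).
\]
Comparing \eqref{Qexp} at $\vt_n$ and at $\vt$ gives $Z_n(\vt_n)=Z_n(\vt)-r_nJ(\vt_n-\vt)+o_P(1)$. Since $AJ=(\Sigma,0)$, we obtain $r_n(\beta_n^{\rm eff}-\beta)=\Sigma^{-1}AZ_n(\vt)+o_P(1)$. This is the first claim, and Theorem~\ref{thm:limit}(a) gives the second.
\end{proof}

\begin{remark}
(1) The expansion in Theorem~\ref{thm:eff} is the one which characterizes efficient estimators in LAMN families \cite{jeganathan}. So nothing is lost by not knowing $L$.\\
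(2) Given $S$, the Cameron--Martin theorem shows that the law of the skewed process $L+\lambda S$, $\lambda\in\RR$, is equivalent to that of $L$ on $[0,1]$. Tightness and stable convergence survive such a change of measure. Hence the rate of $\tilde\beta_n$ and the studentized limit in Theorem~\ref{thm:eff} also hold for this noise. In particular, these estimators recover $\gamma$, including its sign, and do not confuse it with such skewness.\\
(3) The initial volatility is a parameter, so the results on estimation errors cover a stationary start by conditioning on $\sigma_0$, provided that $\cK$ contains its value in the interior.
\end{remark}

\section{Conclusion}

For subordinated Brownian noise, the sequence $nI_n$ determines what high-frequency returns on a bounded interval reveal about the GJR-COGARCH. Without a Brownian part the GARCH likelihood with innovations $L_{1/n}$ is asymptotically exact, and for stable-like noise the parameters can be estimated efficiently without knowing $L$. With a Brownian part the rate is $\sqrt n$, but the GARCH approximation breaks down and the limit experiment is the non-Gaussian shift experiment \eqref{limexp}.

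We have not removed the factor $n^{o(1)}$ from the upper bound for completely arbitrary subordinators, nor constructed an estimator with the optimal constant when $b>0$. Irregular sampling and general L\'evy noise are also left open.

\end{document}
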